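# Convergence Rates of Generalized Descent Methods via a Truncated Distance: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahookhosh, Ghaderi, Kabgani, and Rahimi studied descent methods of order $\theta$ near a cluster point with Kurdyka–Łojasiewicz (KL) exponent $\vartheta$. Their main theorem gives finite, linear, or sublinear convergence according as $\vartheta\theta<1$, $\vartheta\theta=1$, or $\vartheta\theta>1$. We give a short, self-contained proof under the same hypotheses. Known proofs of such results use a trapping argument to keep the iterates in the ball where the KL inequality is valid. We remove this step by truncating the distance to the cluster point at the radius of the ball. The result is a Lyapunov sequence that is non-increasing both inside and outside the ball. We also correct the prefactor in two of the original local estimates and recover the complexity bounds under the global KL inequality.

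**Keywords:** Nonconvex optimization · Generalized descent methods · Kurdyka–Łojasiewicz inequality · Lyapunov sequence · Convergence rate · Complexity analysis.

## 1 Introduction

We study descent methods for the problem
$$
\min_{x\in\mathbb R^n} f(x) \tag{1}
$$
in the setting of [2].

**Assumption I (Basic assumptions).** Throughout the paper:

- (a) $f:\mathbb R^n\to\mathbb R$ is of class $\mathcal C^1$ and need not be convex;
- (b) $f$ attains its infimum $f^*$, and $\mathcal X^*$ is the set on which it does so.

Ahookhosh, Ghaderi, Kabgani, and Rahimi [2] call a method a *generalized descent algorithm* (DEAL) if, for some $\rho>0$ and $\theta>1$, all its iterates satisfy
$$
f(x^{k+1})\le f(x^k)-\rho\|\nabla f(x^k)\|^{\theta}. \tag{2}
$$
Their main theorem [2, Theorem 3.2] makes two further assumptions. First, the *step condition*
$$
\|x^{k+1}-x^k\|\le c\,\|\nabla f(x^k)\|^{\theta-1} \tag{3}
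$$
holds for some $c>0$ and all large $k$. Second, the KL inequality with exponent $\vartheta$ holds at one cluster point $\bar x$. The theorem gives rates for the function values, gradients, and iterates, and these rates are linear when $\theta=1/\vartheta$.

The difficulty is that the KL inequality is available only in a ball $B(\bar x;r)$, which the iterates might leave infinitely often. In the proof of [2, Theorem 3.1(d)], on which the main theorem rests, this is excluded on the grounds that $\|x^{k+1}-x^k\|\to0$. That reason alone is insufficient: the sequence $\sin\sqrt k$ has vanishing steps and clusters at $0$, yet leaves $(-\frac12,\frac12)$ infinitely often.

The established remedy is the *trapping argument* of Łojasiewicz, adapted to descent methods by Absil, Mahony, and Andrews [1] and by Attouch, Bolte, and Svaiter [5]. One first selects an iterate whose distance to $\bar x$ and whose function gap are both small enough. An induction on partial sums of step lengths, or a first-exit argument, then shows that no later iterate leaves the ball. Convergence follows from finite length and the Cauchy criterion, or by shrinking the ball. Finally, summing the tail bounds $\|x^k-\bar x\|$.

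The complete proofs closest to our setting are [3, Theorem 3.1], [6, Theorem 1], and [9, Theorems 1 and 5], all for quadratic decrease. The scheme remains in use, for instance under metric subregularity in [11, Theorem 3.4]. The uniformized KL inequality [7] avoids trapping, but it requires a bounded sequence and the KL inequality at *every* cluster point, neither of which is assumed here.

### 1.1 Contribution

The paper makes two contributions.

**(i) Convergence without trapping.** For an explicit constant $M$, the sequence
$$
\min\{\|x^k-\bar x\|,\,r\}+M\big(f(x^k)-f(\bar x)\big)^{1-\vartheta}
$$
is eventually non-increasing, wherever the iterates lie. Inside the ball this follows from the KL inequality. Outside the ball the first term is already at its maximum. A subsequence tends to zero, so the whole sequence does. This replaces the choice of an entry index, the trapping induction, the finite-length estimate, and the Cauchy criterion.

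**(ii) Rates and complexity.** We derive all three regimes of [2, Theorem 3.2], with explicit constants, and the global results [2, Theorem 3.3, Corollary 3.4, Theorem 3.5]. No result from the literature is invoked. Two small corrections to the printed statement of the linear case are unavoidable; see Remark 3.4.

To our knowledge, this use of truncation is new. The other ingredients are classical. The one-step estimate in Lemma 3.1 is that of [1]. The untruncated sum in (i) serves in [3, 6] to select the entry index. The error bound (8) and the integral comparison behind the sublinear rate appear, for quadratic decrease, in [9, Theorem 5] and [3, Lemma 3.1 and Theorem 3.1]; see also [4]. Passing from a subsequence to the whole sequence by monotonicity is familiar from Fejér-type arguments [8].

### 1.2 Organization

Section 2 fixes the notation and recalls the KL inequality. Section 3 proves convergence and the rates, and then treats the global KL case. Section 4 closes with some comments.

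## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x;r)$ for the open ball with center $x$ and radius $r$, and $\mathbb N_0:=\{0,1,2,\dots\}$. A *DEAL sequence* is a sequence $\{x^k\}_{k\in\mathbb N_0}$ that satisfies (2) for every $k$.

### 2.1 Kurdyka–Łojasiewicz Functions

The following inequality originates in [10, 12]. We use it in the form adopted in [2].

**Definition 2.1 (KL inequality).** Let $\vartheta\in(0,1)$ and $\tau>0$.

(a) The *KL inequality* holds at $\bar x$ with exponent $\vartheta$ and constant $\tau$ if, for some $r,\xi>0$,
$$
\big(f(x)-f(\bar x)\big)^{\vartheta}\le\tau\|\nabla f(x)\|\quad\text{for all }x\in B(\bar x;r)\text{ with }0<f(x)-f(\bar x)<\xi. \tag{4}
$$

(b) The *global KL inequality* holds with exponent $\vartheta$ and constant $\tau$ if
$$
\big(f(x)-f^*\big)^{\vartheta}\le\tau\|\nabla f(x)\|\quad\text{for all }x\in\mathbb R^n. \tag{5}
$$

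## 3 Generalized Descent Methods: Convergence and Rates

Let $\{x^k\}$ be a DEAL sequence. By (2), the values $f(x^k)$ are non-increasing and have a limit $\bar f\ge f^*$. Put
$$
s_k:=f(x^k)-\bar f,\qquad g_k:=\|\nabla f(x^k)\|.
$$
Then $s_k\downarrow0$, and (2) gives
$$
\rho\,g_k^{\theta}\le s_k-s_{k+1}\le s_k. \tag{6}
$$
In particular, $g_k\to0$. By continuity, every cluster point $\bar x$ satisfies $f(\bar x)=\bar f$ and $\nabla f(\bar x)=0$.

Given $c,\tau>0$ and $\vartheta\in(0,1)$, call an index $k$ *regular* if (3) holds at $k$ and $s_k^{\vartheta}\le\tau g_k$. Define
$$
R_k:=\frac{c\tau}{\rho(1-\vartheta)}\,s_k^{1-\vartheta},
$$
so that $R_k\downarrow0$.

**Lemma 3.1 (One-step estimate).** *Every regular index $k$ satisfies*
$$
\|x^{k+1}-x^k\|\le R_k-R_{k+1}. \tag{7}
$$

*Proof.* If $g_k=0$, the left-hand side vanishes by (3). Otherwise $s_k>0$ by (6). Using (3), (6), and $s_k^\vartheta\le\tau g_k$ in turn, we obtain
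$$
\|x^{k+1}-x^k\|\le c\,g_k^{\theta-1}
\le\frac c\rho\,\frac{s_k-s_{k+1}}{g_k}
\le\frac{c\tau}\rho\,\frac{s_k-s_{k+1}}{s_k^{\vartheta}}
\le\frac{c\tau}\rho\int_{s_{k+1}}^{s_k}t^{-\vartheta}\,dt
=R_k-R_{k+1}.\qquad\square
$$

The next proof is where truncation takes the place of trapping.

**Theorem 3.2 (Global convergence and error bound).** *Let $\{x^k\}$ be a DEAL sequence satisfying (3) for all large $k$. Suppose that the KL inequality holds at a cluster point $\bar x$ with exponent $\vartheta$ and constant $\tau$, and put $e_k:=\|x^k-\bar x\|$. Then $x^k\to\bar x$, and there is $k_0\in\mathbb N_0$ such that every $k\ge k_0$ is regular. For any such $k_0$,*
$$
e_k\le R_k\qquad\text{for all }k\ge k_0. \tag{8}
$$

*Proof.* With $r$ and $\xi$ as in (4), set
$$
V_k:=\min\{e_k,r\}+R_k.
$$
For all large $k$, condition (3) holds and $s_k<\xi$. For each such $k$ we have $V_{k+1}\le V_k$:

- If $e_k\ge r$, then $V_{k+1}\le r+R_{k+1}\le r+R_k=V_k$.
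- If $e_k<r$, then $k$ is regular, by (4) when $s_k>0$ and trivially when $s_k=0$. The triangle inequality and (7) give $V_{k+1}\le e_{k+1}+R_{k+1}\le e_k+R_k=V_k$.

Since $\bar x$ is a cluster point, a subsequence of $\{V_k\}$ tends to $0$. Hence $V_k\to0$, and so $e_k\to0$. In particular, all large $k$ fall under the second case and are regular.

For $k\ge k_0$, the triangle inequality and (7) also give $e_k-R_k\le e_{k+1}-R_{k+1}$. A non-decreasing sequence with limit $0$ is nonpositive, which proves (8). $\square$

We can now prove the main theorem. Recall that $s_k=f(x^k)-f(\bar x)$, $g_k=\|\nabla f(x^k)\|$, and $e_k=\|x^k-\bar x\|$.

**Theorem 3.3 (Convergence rates of DEAL).** *Keep the hypotheses of Theorem 3.2, and let $k_0$ be as stated there. Put $a:=\rho/\tau^{\theta}$, $q:=1-a$, and $\gamma:=\vartheta\theta-1$.*

*(a) If $\theta<1/\vartheta$, then $s_k=g_k=e_k=0$ for all large $k$.*

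*(b) If $\theta=1/\vartheta$, then*
$$
s_{k+1}\le q\,s_k\qquad\text{for all }k\ge k_0. \tag{9}
$$
*If $q\le0$, then $s_k=g_k=e_k=0$ for all $k>k_0$. Otherwise $q\in(0,1)$ and, for all $k\ge k_0$,*
$$
g_k\le\Big(\frac{s_{k_0}}{\rho}\,q^{\,k-k_0}\Big)^{\frac1\theta},\qquad
e_k\le\frac{c}{1-q^{\frac{\theta-1}{\theta}}}\Big(\frac{s_{k_0}}{\rho}\,q^{\,k-k_0}\Big)^{\frac{\theta-1}{\theta}}. \tag{10}
$$

*(c) If $\theta>1/\vartheta$, then, with $\mu:=\big(2/(a\gamma)\big)^{1/\gamma}$ and for all $k>2k_0$,*
$$
s_k\le\mu\,k^{-\frac1\gamma},\qquad
g_k\le\Big(\frac\mu\rho\Big)^{\frac1\theta}k^{-\frac1{\theta\gamma}},\qquad
e_k\le\frac{c\tau\,\mu^{1-\vartheta}}{\rho(1-\vartheta)}\,k^{-\frac{1-\vartheta}{\gamma}}. \tag{11}
$$

*Proof.* For $k\ge k_0$, regularity, (6), and (8) give
$$
a\,s_k^{1+\gamma}\le s_k-s_{k+1},\qquad
g_k\le\Big(\frac{s_k}\rho\Big)^{\frac1\theta},\qquad
e_k\le\frac{c\tau}{\rho(1-\vartheta)}\,s_k^{1-\vartheta}. \tag{12}
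$$
In particular, $g_k$ and $e_k$ vanish whenever $s_k$ does.

(a) If $k\ge k_0$ and $s_k>0$, the first inequality in (12) forces $s_k^{-\gamma}\ge a$. Since $-\gamma>0$ and $s_k\to0$, this happens for only finitely many $k$.

(b) Here $\gamma=0$, so the first inequality in (12) is (9). If $q\le0$, it gives $s_k=0$ for $k>k_0$. If $q>0$, it gives $s_k\le s_{k_0}q^{k-k_0}$, and (12) yields the bound on $g_k$. Since $x^k\to\bar x$, condition (3) gives $e_k\le c\sum_{i\ge k}g_i^{\theta-1}$. Inserting the bound on $g_i$ and summing the geometric series proves the bound on $e_k$.

(c) Let $k>2k_0$. We may assume $s_k>0$, so that $s_i>0$ for all $i\le k$. By (12),
$$
\frac{ak}2\le a(k-k_0)\le\sum_{i=k_0}^{k-1}\frac{s_i-s_{i+1}}{s_i^{1+\gamma}}\le\int_{s_k}^{\infty}\frac{dt}{t^{1+\gamma}}=\frac{s_k^{-\gamma}}{\gamma}.
$$
This is the first bound in (11). Substituting it into (12) gives the other two. $\square$

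**Remark 3.4 (Comparison with the original statement).** Theorem 3.3 has the same hypotheses as [2, Theorem 3.2]. Assertions (a) and (c) are those of [2], with $\mu$ made explicit. Assertion (b) differs from the printed version in two places, and both changes are necessary.

First, [2] asserts $q\in(0,1)$ without exception, which can fail when the sequence terminates. For $f(x)=x^2/2$ and $x^{k+1}=x^k-f'(x^k)$, the hypotheses hold with $\theta=2$, $c=1$, and $\vartheta=\rho=\tau^2=\frac12$, so $q=0$.

Second, [2] states (10) "as $k\to\infty$" with $s_0q^k$ in place of $s_{k_0}q^{k-k_0}$. Read up to a constant factor, that statement follows from (10), because $s_{k_0}\le s_0$. Read literally, it is false. Take
$$
f(x)=\begin{cases}x^2/2,&|x|\le1,\\ |x|-\frac12,&|x|>1,\end{cases}
\qquad x^0=2,\qquad x^{k+1}=x^k-\tfrac12f'(x^k).
$$
Then $x^1=\frac32$ and $x^k=2^{2-k}$ for $k\ge2$. The decrease $s_k-s_{k+1}$ equals $\frac12g_k^2$ for $k=0,1$ and $\frac38g_k^2$ afterwards. The hypotheses therefore hold at $\bar x=0$ with
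$$
\theta=2,\qquad \rho=\tfrac38,\qquad c=\vartheta=\tau^2=\tfrac12,\qquad r=\xi=1.
$$
Here $q=\frac14$ and $s_0/\rho=4$, so both printed bounds equal $2^{1-k}$. However, $g_k=e_k=2^{2-k}$ for every $k\ge2$. $\square$

### 3.1 Convergence and Complexity Under the Global KL Inequality

In the global setting one may take $k_0=0$, and (10) then has exactly the constants printed in [2]. For $\varepsilon>0$ and $q\in(0,1)$, we follow [2] and write
$$
\mathcal K(u,y):=\left\lceil\frac{y\log(\varepsilon^{-1})+\log u}{\log(q^{-1})}+1\right\rceil,\qquad u,y>0.
$$

**Corollary 3.5 (Convergence and complexity under global KL).** *Let $f$ satisfy (5), and let $\{x^k\}$ be a DEAL sequence.*

*(a) We have $f(x^k)\to f^*$, and all cluster points lie in $\mathcal X^*$.*

*(b) If (3) holds for every $k$, then $x^k$ converges to some $x^*\in\mathcal X^*$, and Theorem 3.3 holds with $\bar x=x^*$ and $k_0=0$.*

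*(c) Suppose in addition that $\theta=1/\vartheta$, $q>0$, and $s_0>0$. Put $\kappa:=\big(c/(1-q^{\frac{\theta-1}\theta})\big)^{\frac\theta{\theta-1}}$. Then, for $k\in\mathbb N_0$,*
$$
\begin{aligned}
f(x^k)-f^*&\le\varepsilon&&\text{if }k\ge\mathcal K(s_0,1),\\
\|\nabla f(x^k)\|&\le\varepsilon&&\text{if }k\ge\mathcal K(s_0/\rho,\theta),\\
\|x^k-x^*\|&\le\varepsilon&&\text{if }k\ge\mathcal K\big(\kappa s_0/\rho,\tfrac\theta{\theta-1}\big).
\end{aligned}
$$

*Proof.* (a) Since $g_k\to0$, inequality (5) gives $\bar f=f^*$, and $f$ takes this value at every cluster point.

(b) Every index is regular, so $\|x^k\|+R_k$ is non-increasing by (7). The sequence is therefore bounded and has a cluster point $x^*\in\mathcal X^*$. At this point (5) implies (4), so Theorems 3.2 and 3.3 apply with $k_0=0$.

(c) By (9) and (10),
$$
s_k\le s_0q^k,\qquad g_k^\theta\le\frac{s_0}\rho\,q^k,\qquad e_k^{\frac\theta{\theta-1}}\le\frac{\kappa s_0}\rho\,q^k.
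$$
The claims follow because $k\ge\mathcal K(u,y)$ implies $uq^k\le\varepsilon^y$. $\square$

## 4 Concluding Remarks

The analysis of DEAL near a KL cluster point reduces to two eventually monotone sequences. The non-increasing sequence $\min\{e_k,r\}+R_k$ gives convergence. The non-decreasing sequence $e_k-R_k$ gives the error bound, which transfers rates from the function values to the iterates. Confinement to the KL neighborhood becomes a consequence of convergence, and finite length follows afterwards by summing (7) over $k\ge k_0$. The argument for Theorem 3.2 uses only that $R_k\downarrow0$ and that (7) holds for large $k$ with $x^k$ near $\bar x$, so it applies to any method with these two properties.
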